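# Gomory–Chvátal Cuts Derive Knapsack Cuts with Bounded Coefficients at Almost Polynomial Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a 0-1 knapsack row with $m$ variables and an inequality that is valid for its solutions. Suppose that one of the two has integer coefficients bounded by a polynomial in $m$, while the other is arbitrary. We show that the inequality can be derived from the row with $m^{O((\log\log m)^3)}$ Gomory–Chvátal cuts. This applies to the sequentially up-lifted covers of any simplex tableau row, whatever the size of its entries. A version for several rows gives an almost polynomial simulation of semantic cutting plane proofs with polynomially bounded coefficients. For mixed 0-1 rows the same bound holds after one multiway branching. The cuts are not required to come from optimal tableaux.

## 1 Introduction

Cutting planes for 0-1 programs are commonly obtained from a single row in one of two ways. The method of Gomory [15] and Chvátal [8] rounds a linear consequence of the constraints. The method of Crowder, Johnson and Padberg [10] treats a row as a knapsack and uses facets of its convex hull, in particular the lifted covers studied by Balas and Zemel [1]. Richard, de Farias and Nemhauser [20] applied the second method to rows of the simplex tableau and obtained a finite algorithm. They concluded by observing that their cuts and Gomory's cannot be strictly compared.

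There is a reason to expect knapsack cuts to be much stronger. Their lifting coefficients are computed by dynamic programming [22], so a single cut can summarize the solution of an optimization problem. On the other hand, Fukasawa and Goycoolea [14] found in experiments that exact knapsack separation adds little to rounding cuts. In this paper we compare the two families by counting the rounding steps needed to reproduce one knapsack cut. We show that this number is almost polynomial in the size of the dynamic program.

We first fix the terminology. Let $M=\{1,\dots,m\}$ and let $P\subseteq[0,1]^m$ be a polytope. If $w\in\mathbb Z^m$ and $wx\le w_0$ is valid for $P$, then $wx\le\lfloor w_0\rfloor$ is a *Gomory–Chvátal cut* for $P$. A *derivation* of an inequality from $P$ is a sequence of such cuts, each for the polytope left by its predecessors, after which the inequality is valid. It is a *refutation* if the last polytope is empty. Its *length* is the number of cuts. Logarithms are to base 2, and we write

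$$\Phi(W)=W^{C(\log\log W)^3},$$

where $C$ is a sufficiently large absolute constant.

**Theorem 1.** *Let $A$ be an integer matrix with rows $a^1,\dots,a^r$. Let $Q=\{x\in[0,1]^m\mid Ax\le d\}$ and $W=16m\prod_{i=1}^r(1+\|a^i\|_1)$.*

*(a) If no 0-1 point of $Q$ satisfies the real inequality $cx\le\gamma$, then $Q\cap\{x\mid cx\le\gamma\}$ has a refutation of length at most $\Phi(W)$.*

*(b) Every real inequality that is valid for the 0-1 points of $Q$ has a derivation from $Q$ of length at most $\Phi(W)$.*

Thus every 0-1 program with a fixed number of integer constraints has a cutting plane proof of optimality of almost pseudo-polynomial length, for any objective. Tableau rows need not have small coefficients. For them it is enough that the cut does.

**Theorem 2.** *Let $cx\le\gamma$ be a real inequality. Let $\alpha x\le\delta$, with $\alpha\in\mathbb Z^m$, be valid for its 0-1 solutions. Then $\alpha x\le\delta$ has a derivation from $\{x\in[0,1]^m\mid cx\le\gamma\}$ of length at most $\Phi(16m(1+\|\alpha\|_1))$.*

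The cuts of [20] that contain no continuous variable have integer coefficients of absolute value at most $m$. Each of them can therefore be replaced by $m^{O((\log\log m)^3)}$ Gomory–Chvátal cuts, independently of the data. For cuts with continuous variables, consider the mixed 0-1 knapsack set

$$S=\{(x,y)\in\{0,1\}^m\times[0,1]^n\mid ax+by\le d\}.$$

**Theorem 3.** *Let $\alpha x+\beta y\le\delta$ be valid for $S$. Assume that one of the vectors $a,\alpha$, call it $w$, is integer, and let all other data be real. Branch on the integer values of $wx$ in the linear relaxation of $S$. In each branch the inequality becomes valid after at most $\Phi(16m(1+\|w\|_1))$ Gomory–Chvátal cuts in the variables $x$.*

The case $w=a$ covers every facet of $conv(S)$ when $a$ is integer. The case $w=\alpha$ covers the mixed cuts of [20] from arbitrary tableau rows, provided that no variable is left for the last lifting step of that paper (its Section 3.5).

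The closest earlier work is in proof complexity. A *semantic* cutting plane proof may infer from two inequalities any inequality that holds for their common 0-1 solutions. Filmus, Hrubeš and Lauria [12] showed that a single such inference can require exponentially many Gomory–Chvátal cuts. Some restriction on the coefficients is therefore necessary in our theorems. Lauria and Thapen [18] gave an efficient simulation when the coefficients are bounded by a function that grows slowly enough. Theorem 1(b) with $r=2$ reaches the whole polynomial range.

**Corollary 1.** *A semantic cutting plane refutation with $L$ lines, whose coefficients are integers bounded by a polynomial in $m$, can be replaced by a Gomory–Chvátal refutation of length $L\cdot m^{O((\log\log m)^3)}$.* □

Beame et al. [2], Dadush and Tiwari [11] and Fleming et al. [13] refute systems of modular equations by repeated halving. Their argument adapts to knapsacks and gives length $W^{O(\log m)}$, as Proposition 3 shows. The main work of this paper is to replace the exponent $\log m$ by a power of $\log\log W$.

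Several of our tools have other sources. The alternative between an integer point and a flat direction goes back to Lenstra [19]. The Fourier treatment of subset sums follows Halász [16] and Chaimovich, Freiman and Galil [6]. Frequencies with distinct subset sums are used as in Chang [7], and the rounding of basic solutions as in Beck and Fiala [3]. The dyadic schedule of Section 4.3 is modelled on the logarithmic method of Bentley and Saxe [4].

In Section 2 we collect three ways of assembling derivations. In Section 3 we prove a rounding theorem for a row whose nearly integral multiples are all accounted for. In Section 4 we use it to reduce a refutation to one in which only a few variables can change their values, and we prove Theorems 1–3.

## 2 Assembling Derivations

A derivation from $P$ is also a derivation from any polytope contained in $P$, or whose projection on the variables of $P$ is contained in $P$. We use this without further mention. For $J\subseteq M$ we write $v_Jx=\sum_{j\in J}v_jx_j$. The *width* of a linear form on $P$ is the difference between its maximum and its minimum. For integer $w$, the *slices* of $P$ along $w$ are the nonempty sets $P\cap\{x\mid wx=k\}$ with $k\in\mathbb Z$.

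The first proposition is due in substance to Schrijver [21] and to Cook, Coullard and Turán [9]; see also [11,13].

**Proposition 1.** *Let $w\in\mathbb Z^m$ and $L,R\ge1$.*

*(a) Let $k\in\mathbb Z$. If $wx\le k$ is valid for $P$ and $P\cap\{x\mid wx=k\}$ has a refutation of length at most $L$, then $wx\le k-1$ has a derivation of length at most $L+1$.*

*(b) If $P$ has at most $R$ slices along $w$ and each has a refutation of length at most $L$, then $P$ has a refutation of length at most $3RL$.*

*Proof.* Let $v$ be integer and let $vx\le v_0$ be valid for the face $wx=k$. For a large integer $\lambda$, the inequality $vx+\lambda(wx-k)\le v_0$ holds at every vertex of $P$. The cut obtained from it agrees with $vx\le\lfloor v_0\rfloor$ on the face. We lift the cuts of the refutation in this way, one after another. At the end $wx<k$ holds on the polytope, and one more cut proves (a).

For (b), round down the maximum of $wx$ and apply (a) to the slices in decreasing order. This takes at most $1+R(L+1)$ cuts. □

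*Example 1.* Consider $7x_1+8x_2+14x_3+15x_4+22x_5=33$. After division by 7 the row equals $w+f$, with $w=(1,1,2,2,3)$ and $f=\frac17(0,1,0,1,1)$. Hence $wx$ lies between $30/7$ and $33/7$. There is no slice along $w$, and one cut refutes the equation. Our construction searches systematically for such nearly integral multiples of the row. □

The next proposition uses the bit scaling of Bockmayr, Eisenbrand, Hartmann and Schulz [5].

**Proposition 2.** *Let $Q\subseteq[0,1]^m$ be a polytope. Assume that $Q\cap\{x\mid cx\le\gamma\}$ has a refutation of length at most $L$ whenever it contains no 0-1 point. Then every inequality that is valid for the 0-1 points of $Q$ has a derivation of length at most $m^4(L+1)$.*

*Proof.* If $Q$ has no 0-1 point, take $c=0$ and $\gamma=0$. Otherwise, by Cramer's rule, the convex hull of these points is described by inequalities with integer coefficients of absolute value at most $m!<2^{m^2}$. By duality, any valid inequality follows from at most $m$ of them.

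Write one of these as $cx\ge\gamma$, and complement variables so that $c\ge0$. Let $c^i=\lfloor c/2^i\rfloor$, and let $\gamma_i$ be the minimum of $c^ix$ over the 0-1 points of $Q$. Then $c^i=0$ for $i=m^2$. The vector $c^i-2c^{i+1}$ is 0-1. Hence $c^{i+1}x\ge\gamma_{i+1}$ implies $c^ix\ge2\gamma_{i+1}$, and $\gamma_i\le2\gamma_{i+1}+m$. So at most $m$ applications of Proposition 1(a) lead from $c^{i+1}x\ge\gamma_{i+1}$ to $c^ix\ge\gamma_i$. □

From now on we fix $a\in\mathbb Z^m$. Let $\ell$ be the smallest integer such that

$$\ell\ge256\qquad\text{and}\qquad q:=2^{\ell-1}>\max\{m,\|a\|_1\}.$$

**Proposition 3.** *Let $H\subseteq M$, $z\in\{0,1\}^H$, $d'\in\mathbb Z$ and $k\in\mathbb Z_{\ge0}$. Define*

$$Q=\Big\{x\in[0,1]^H\;\Big|\;a_Hx=d',\ \sum_{j\in H}|x_j-z_j|=k\Big\}.$$

*If $Q\cap\{x\mid cx\le\gamma\}$ contains no 0-1 point, it has a refutation of length $q^{O(\log(k+2))}$.*

*Proof.* Each $\zeta_j=|x_j-z_j|$ is $x_j$ or $1-x_j$. Let $L(k)\ge1$ be the least common bound on the length for all instances with parameter at most $k$.

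For $k=0$ the polytope is empty. For $k=1$, a point with $\zeta_j=1$ would be 0-1. Hence all the inequalities $\zeta_j\le0$ are cuts, and $L(1)\le m$.

Let $k\ge2$ and $k'=\lceil k/2\rceil$, and let $H_i$ consist of the first $i$ elements of $H$. We derive $\sum_{j\in H_i}\zeta_j\le k'-1$ for $i=1,2,\dots,|H|$. The last of these inequalities empties the polytope. The inequality for $i-1$ implies $\sum_{j\in H_i}\zeta_j\le k'$, so it suffices to refute the face on which equality holds.

Slice this face along $a_{H_i}$. There are at most $q$ slices. Each lies in a product $Q'\times Q''\subseteq Q$, whose factors have the form of $Q$ on $H_i$ and $H\setminus H_i$, with parameters $k'$ and $k-k'$. If a factor has no 0-1 point, we refute it. Otherwise, Proposition 2 derives for each factor that its part of $cx$ is at least the minimum of that part over the 0-1 points of the factor. The two minima add up to more than $\gamma$, so the slice becomes empty. Therefore

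$$L(k)\le m\big(1+6qm^4(L(k')+1)\big)\le q^7L(k'),$$

and the result follows. □

## 3 A Rounding Theorem

In this section we give conditions under which part of a fractional point can be replaced by a 0-1 vector with the same row value and small cost.

Let $\langle r\rangle$ be the distance from the real number $r$ to the nearest integer. For a nonempty polytope $P$, define the *mass* of $v\in\mathbb R^m$ on $J$ by

$$\mu(v,J,P)=\max_{p\in P}\sum_{j\in J}\langle v_j\rangle\langle p_j\rangle .$$

The midpoint $p$ of two points $x,x'\in P$ satisfies $|x_j-x'_j|\le2\langle p_j\rangle$. Hence, for all weights $g_j\ge0$,

$$\sum_{j\in J}g_j|x_j-x'_j|\le2\max_{p\in P}\sum_{j\in J}g_j\langle p_j\rangle. \tag{1}$$

We use the parameters

$$\eta=\ell^{-5},\qquad G=\ell^{25},\qquad K=\ell^{33}.$$

Suppose that for $u=1,\dots,t$ we have vectors $w^u\in\mathbb Z^m$ and $f^u\in[-\frac12,\frac12]^m$ with

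$$\theta_ua+\sum_{u'<u}s_{uu'}f^{u'}=w^u+f^u, \tag{2}$$

where $\theta_u$ is a multiple of $1/q$ and $s_{uu'}\in[0,1)$. We make the following assumptions on these vectors, on $P$ and on $J$.

(i) The $2^t$ subset sums of $\theta_1,\dots,\theta_t$ are distinct modulo 1. In particular, $t\le\ell-1$.

(ii) $\mu(f^u,J,P)\le\ell^{20}$ for all $u$.

(iii) $|f^u_j|\le1/K$ for all $u$ and all $j\in J$.

(iv) The width of $f^u_Jx$ on $P$ is at most $\eta$ for all $u$.

A *multiplier* is a vector $\chi=(\theta,s_1,\dots,s_t)\in[0,1)^{t+1}$ in which $\theta$ is a multiple of $1/q$ and each $s_u$ is a multiple of $1/G$. It defines

$$v^\chi=\theta a+\sum_us_uf^u.$$

Since $\ell\ge256$, we have

$$q(\ell^2G)^t\le2^\ell\ell^{27\ell}<2^{\ell^2}, \tag{3}$$

so there are fewer than $2^{\ell^2}$ multipliers.

We call $\chi$ *old* if $\theta\equiv\sum_u\nu_u\theta_u\pmod1$ for some $\nu\in\{0,\pm1\}^t$, and *new* otherwise. For an old multiplier, substitution of (2) gives

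$$v^\chi=\sum_u\lambda_uf^u+(\text{an integer combination of }a,w^1,\dots,w^t), \tag{4}$$

where $\lambda_u=s_u+\nu_u-\sum_{u'>u}\nu_{u'}s_{u'u}$. In particular, $|\lambda_u|\le\ell$.

Finally, let $p^0\in P$ and

$$\rho(x)=\sum_{j\in J}\rho_j|x_j-p^0_j|, \tag{5}$$

where $\rho_j\ge0$, and $\rho_j=0$ whenever $p^0_j$ is fractional. Thus $\rho$ is affine on the cube. We set $P(\tau)=\{x\in P\mid\rho(x)\le\tau\}$ for $\tau\ge0$.

**Theorem 4.** *Assume (i)–(iv), and assume that $\mu(v^\chi,J,P(\tau))\ge\ell^{17}$ for every new multiplier $\chi$. Let $\bar x\in P$ be such that $a_J\bar x,w^1_J\bar x,\dots,w^t_J\bar x$ are integers. Then there is $z\in\{0,1\}^J$ with*

$$a_Jz=a_J\bar x,\qquad w^u_Jz=w^u_J\bar x\quad(u=1,\dots,t),\qquad\rho(z)\le2\ell^2\tau .$$

The proof occupies the rest of this section. We construct a half-integral point, group its fractional coordinates into blocks, and round each block at random in one of two opposite ways.

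### 3.1 Partitioning the Variables

For each new $\chi$, choose $p^\chi\in P(\tau)$ with $\sum_{j\in J}\langle v^\chi_j\rangle\langle p^\chi_j\rangle\ge\ell^{17}$. We claim that $J$ has a partition into sets $J_1,\dots,J_{\ell^2}$, possibly empty, such that for all new $\chi$, all $k$ and all $u$,

$$\sum_{j\in J_k}\langle v^\chi_j\rangle\langle p^\chi_j\rangle\ge\tfrac12\ell^{15}\qquad\text{and}\qquad|f^u_{J_k}(p^\chi-p^0)|\le2\eta. \tag{6}$$

Assign the elements of $J$ to the parts independently and uniformly. The first sum has terms in $[0,1]$ and mean at least $\ell^{15}$. By the Chernoff bound, the first condition fails with probability at most $\exp(-\ell^{15}/8)$.

By (iv), the mean of $f^u_{J_k}(p^\chi-p^0)$ is at most $\eta$ in absolute value. By (1), (ii) and (iii),

$$\sum_{j\in J}\big(f^u_j(p^\chi_j-p^0_j)\big)^2\le2\ell^{20}/K.$$

Hoeffding's inequality [17] then bounds the probability that the second condition fails by $2\exp(-\eta^2K/\ell^{20})=2\exp(-\ell^3)$. There are at most $2^{\ell^2}\ell^3$ conditions, so the required partition exists.

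### 3.2 Forming the Blocks

Define $g_j=\ell\sum_u|f^u_j|$ and $g(B)=\sum_{j\in B}g_j$. By (iii) and (ii), we have $g_j\le\ell^{-31}$ on $J$, and $\sum_{j\in J}g_j\langle p_j\rangle\le\ell^{22}$ for $p\in P$.

Fix a part $J_k$ and a new multiplier $\chi$. For $j\in J_k$, confine $h_j$ to one of the intervals $[0,\frac12]$, $[\frac12,1]$ that contains $p^\chi_j$. On this box the $t+3$ functions

$$f^u_{J_k}h\ \ (u=1,\dots,t),\qquad\sum_{j\in J_k}g_j\langle h_j\rangle,\qquad\sum_{j\in J_k}\langle v^\chi_j\rangle\langle h_j\rangle,\qquad\sum_{j\in J_k}\rho_j|h_j-p^0_j|$$

are affine. Consider the polytope of points of the box at which they take the same values as at $p^\chi$, and choose a vertex of it. At most $\ell+2$ coordinates of this vertex are not endpoints of their intervals. Move each of these coordinates to an endpoint without increasing the last function.

We obtain $h\in\{0,\frac12,1\}^{J_k}$. Let $T=\{j\in J_k\mid h_j=\frac12\}$ and $\phi=\sum_{j\in T}\langle v^\chi_j\rangle$. From (6) and (iii) we get

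$$|f^u_{J_k}(h-p^0)|\le3\eta,\qquad\sum_{j\in J_k}\rho_j|h_j-p^0_j|\le\tau, \tag{7}$$

and also

$$\phi\ge\ell^{15}-\tfrac12(\ell+2)\ge\tfrac12\ell^{15},\qquad g(T)\le3\ell^{22}\le6\ell^7\phi. \tag{8}$$

Partition $T$ into as few *blocks* $B$ as possible, subject to

$$g(B)\le\tfrac12\qquad\text{and}\qquad\sum_{j\in B}\langle v^\chi_j\rangle\le\tfrac12 .$$

Singletons satisfy these constraints. No two blocks can be merged, so at most one block has both sums at most $\frac14$. By (8), the number of blocks is at most $1+4g(T)+4\phi\le29\ell^7\phi$.

For each block $B$, let $\epsilon^B$ be a vector with support $B$ and entries $\pm1$ such that $\epsilon^B_jv^\chi_j\equiv\langle v^\chi_j\rangle\pmod1$ for $j\in B$. Then $\langle v^\chi\epsilon^B\rangle=\sum_{j\in B}\langle v^\chi_j\rangle$. Define

$$\sigma_k(v)=\Big(\sum_{B\subseteq J_k}\langle v\epsilon^B\rangle^2\Big)^{1/2},$$

where the sum runs over the blocks. This function is even and subadditive, and it does not change when an integer vector is added to $v$. The Cauchy–Schwarz inequality gives

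$$\sigma_k(v^\chi)^2\ge\frac{\phi^2}{29\ell^7\phi}\ge\frac{\ell^8}{58}>\ell^6. \tag{9}$$

### 3.3 Choosing the Multipliers

For $k=1,2,\dots$ we look for a new multiplier $\chi_k$ with $\sigma_{k'}(v^{\chi_k})\le\ell$ for all $k'<k$. If there is one, we apply Section 3.2 to $J_k$ and $\chi_k$. If there is none, we stop.

We claim that fewer than $\ell^2$ multipliers are chosen. Otherwise, take the subset sums of $\chi_1,\dots,\chi_{\ell^2}$, with the first coordinate reduced modulo 1. By (3), two of them coincide. So $\sum_k\nu_kv^{\chi_k}$ is an integer vector for some nonzero $\nu\in\{0,\pm1\}^{\ell^2}$. For the least $k$ with $\nu_k\ne0$ we obtain

$$\sigma_k(v^{\chi_k})\le\sum_{k'>k}\sigma_k(v^{\chi_{k'}})\le\ell^3,$$

which contradicts (9). The process therefore stops for lack of a candidate. Summing over all the blocks constructed, we have

$$\sum_B\langle v^\chi\epsilon^B\rangle^2>\ell^2\qquad\text{for every new }\chi. \tag{10}$$

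On each unused part $J_k$ we apply the vertex argument of Section 3.2 to $p^0$. This time we use the intervals $[0,1]$, and only the functions $f^u_{J_k}h$ and the last one. The result is a 0-1 vector that satisfies (7).

Now $h$ is defined on all of $J$. By (7) and (iv),

$$|f^u_J(h-\bar x)|\le3\ell^2\eta+\eta\le4\ell^{-3},\qquad\rho(h)\le\ell^2\tau. \tag{11}$$

### 3.4 Counting Solutions

Let $\xi_B$ be independent uniform signs, and set

$$z=h+\tfrac12\sum_B\xi_B\epsilon^B\in\{0,1\}^J.$$

For every outcome, $\rho(z)\le2\rho(h)\le2\ell^2\tau$. By (8) and (11), we also have $|f^u_J(z-\bar x)|\le1+3\ell^{24}<G$.

Write $e(r)=\exp(2\pi\sqrt{-1}\,r)$, and consider

$$\sum_\chi e\big(v^\chi_J(z-\bar x)\big)=\Big(\sum_\theta e\big(\theta a_J(z-\bar x)\big)\Big)\prod_{u=1}^t\Big(\sum_{s_u}e\big(s_uf^u_J(z-\bar x)\big)\Big). \tag{12}$$

Suppose that (12) is not zero. The number $a_J(z-\bar x)$ is an integer of absolute value less than $q$, so it must be 0. Assume inductively that $f^{u'}_J(z-\bar x)=0$ for $u'<u$. By (2), $f^u_J(z-\bar x)=-w^u_J(z-\bar x)$. This is an integer of absolute value less than $G$, so it too must be 0. Thus $z$ has all the required properties, and it remains to show that the expectation of (12) is not zero.

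The term $\chi=0$ equals 1. Let $\chi$ be old, and let $f=\sum_u\lambda_uf^u$ be as in (4). By the integrality assumption on $\bar x$, the expectation of its term is

$$\mathbb E\,e\big(f_J(z-\bar x)\big)=e\big(f_J(h-\bar x)\big)\prod_B\cos(\pi f\epsilon^B).$$

Here $|f\epsilon^B|\le g(B)\le\frac12$, and $|f_J(h-\bar x)|\le4/\ell\le\frac14$ by (11). So this expectation has nonnegative real part.

Let $\chi$ be new. By (10) and the inequality $|\cos\pi r|\le\exp(-\langle r\rangle^2)$, the expectation of its term has modulus

$$\prod_B|\cos(\pi v^\chi\epsilon^B)|\le\exp(-\ell^2).$$

The real part of the expectation of (12) is therefore at least $1-2^{\ell^2}\exp(-\ell^2)>0$. This proves Theorem 4. □

## 4 A Refutation of Almost Polynomial Length

Theorems 1–3 will follow from the case of one integer equation and one real inequality.

**Theorem 5.** *Let $d\in\mathbb Z$, $c\in\mathbb R^m$ and $\gamma\in\mathbb R$. If $P_0=\{x\in[0,1]^m\mid ax=d,\ cx\le\gamma\}$ contains no 0-1 point, then it has a refutation of length $2^{O(\ell\log^3\ell)}$.*

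We may assume that $P_0\ne\emptyset$. Let $\kappa=K^{2+\lfloor\log\ell\rfloor}$, so that $\log\kappa=O(\log^2\ell)$. We build a tree of *states*. A state of order $t$ consists of a nonempty polytope $P\subseteq P_0$, a partition $M=J\cup H$, and vectors as in (2). It satisfies (i)–(iv) and two further conditions.

(v) $\sum_{j\in H}\langle p_j\rangle\le\kappa$ for all $p\in P$.

(vi) Each $w^ux$ is constant on $P$. Moreover, suppose that $x\in P$ and $x'\in[0,1]^m$ agree on $H$ and satisfy $a_Jx'=a_Jx$, $w^u_Jx'=w^u_Jx$ for all $u$, and $c_Jx'\le c_Jx$. Then $x'\in P$.

The root has $t=0$, $P=P_0$ and $J=M$. By (2) and (vi), each $f^ux$ is constant on the polytope of a state.

### 4.1 Removing Points of Large Reduced Cost

Consider a state and a point $x^0\in P$. Minimize $c_Jx$ over the points of the cube that agree with $x^0$ on $H$ and in the forms $a_J,w^1_J,\dots,w^t_J$. Let $p^0$ be an optimal solution. It belongs to $P$ by (vi).

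Duality gives a vector $\bar c=c-\pi_0a-\sum_u\pi_uw^u$ such that, for $j\in J$, $\bar c_j>0$ implies $p^0_j=0$ and $\bar c_j<0$ implies $p^0_j=1$. Hence

$$\rho(x)=\bar c_J(x-p^0)$$

has the form (5) on the cube. Define

$$\psi(\tau)=\min_{\chi\text{ new}}\mu(v^\chi,J,P(\tau)),$$

with $\psi=\infty$ if there is no new multiplier.

**Proposition 4.** *Assume that $\psi(\tau)\ge\ell^{17}$. Then every polytope $F\subseteq P$ on which $\rho\ge2\ell^2\tau$ has a refutation of length at most $L^*=2^{O(\ell\log^2\ell)}$.*

*Proof.* Slice $F$ along $a_J$, and then along $w^1_J,\dots,w^t_J$ in this order. The first step gives at most $q$ slices. By (2) and (iv), each later step gives at most one.

Let $F'$ be a resulting slice. Theorem 4 gives $z\in\{0,1\}^J$ at which these $t+1$ forms have the same values as on $F'$, and with $\rho(z)\le2\ell^2\tau$. For every $x\in F'$,

$$c_J(z-x)=\rho(z)-\rho(x)\le0.$$

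So the points of $F'$ satisfy

$$a_Hx=d-a_Jz,\qquad c_Hx\le\gamma-c_Jz. \tag{13}$$

System (13) has no 0-1 solution, because such a solution together with $z$ would be a 0-1 point of $P_0$.

Let $z^0$ be a nearest 0-1 vector to $p^0$. By (1) and (v), $\sum_{j\in H}|x_j-z^0_j|\le3\kappa$ on $P$. Slice $F'$ along this sum, and apply Proposition 3 to (13) in each slice. By Proposition 1(b), the total length is at most

$$3q\cdot3^t\cdot3(3\kappa+1)\cdot q^{O(\log\kappa)}=2^{O(\ell\log^2\ell)}.\qquad\Box$$

### 4.2 Finding a Multiplier of Small Mass

**Proposition 5.** *Either $P$ has a refutation of length at most $L^*$, or there are $\tau'\ge0$ and a new multiplier $\chi$ such that $\mu(v^\chi,J,P(\tau'))\le\ell^{20}$ and $\rho(x)\le\tau'$ has a derivation from $P$ of length at most $m^2(L^*+1)+m$.*

*Proof.* If $\psi(0)\ge\ell^{17}$, apply Proposition 4 with $\tau=0$ and $F=P$. If $\psi(\tau)<\ell^{17}$ for all $\tau$, take $\tau'$ so large that $P(\tau')=P$.

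We turn to the remaining case. On $[0,1]$ we have $\langle p_j\rangle=\min\{p_j,1-p_j\}$. So each mass in the definition of $\psi$ is the value of a linear maximization problem with $\tau$ in the right-hand side. Hence $\psi$ is nonnegative, continuous and concave on $[0,\infty)$. Choose $\tau>0$ with $\psi(\tau)=\ell^{17}$, and put $\omega=2\ell^2\tau$ and $\tau'=2\omega$. Concavity gives $\psi(\tau')\le4\ell^2\psi(\tau)\le\ell^{20}$, which provides $\chi$.

It remains to derive $\rho\le\tau'$. Write $\rho(x)=\sum_j\rho_j\zeta_j$ over the indices with $\rho_j>0$, where $\zeta_j$ is $x_j$ or $1-x_j$. Let

$$\tilde\rho_j=\min\{\lfloor m\rho_j/\omega\rfloor,m\},\qquad\tilde\rho(x)=\sum_j\tilde\rho_j\zeta_j.$$

On the cube, $\tilde\rho\le m^2$, and $\tilde\rho\ge m$ implies $\rho\ge\omega$. At most $m^2$ applications of Propositions 4 and 1(a) therefore derive $\tilde\rho\le m-1$.

After this, $\zeta_j\le0$ is a cut for every $j$ with $\tilde\rho_j=m$, and we add these cuts. The other indices satisfy $\rho_j\le\omega(\tilde\rho_j+1)/m$. It follows that $\rho\le2\omega$ on the remaining polytope. □

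### 4.3 Passing to the Next State

Consider a state of order $t-1$ for which the second alternative of Proposition 5 holds. We describe *round $t$*, which produces its children. Let $P'=P(\tau')$ and let $w^t$ be a nearest integer vector to $v^\chi$. Put $f^t=v^\chi-w^t$, and let $\theta_t$ be the first coordinate of $\chi$. Then (2) holds. So does (i), because $\chi$ is new, and (ii) holds for $P'$.

To restore (iii) we must move some variables from $J$ to $H$. This disturbs (iv) for the earlier vectors $f^u$. Repairing all of them in every round would take about $\ell^2$ slicing steps, which is too many. We repair only some of them, according to the following schedule.

The *level* of round $t$ is the largest $i$ such that $2^i$ divides $t$. Let $I_t=\{t-2^i+1,\dots,t\}$. For instance, the first six of these sets are $\{1\}$, $\{1,2\}$, $\{3\}$, $\{1,2,3,4\}$, $\{5\}$ and $\{5,6\}$. Round $t$ has three steps.

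1. Move from $J$ to $H$ every $j$ with $|f^u_j|>K^{-(i+1)}$ for some $u\in I_t$.
2. Slice $P'$ along $w^t$.
3. For each $u\in I_t$, slice along the vector obtained by rounding $\kappa^2f^u_j$ to a nearest integer for $j\in H$, and putting 0 for $j\in J$.

The resulting slices, with the new partition, are the children.

**Proposition 6.** *Every child is a state of order $t$, and each slicing step of round $t$ produces at most $3\kappa^3$ slices.*

*Proof.* Conditions (i) and (ii) survive when $P'$ and $J$ shrink. Condition (iii) follows from Step 1, since $u\in I_u$ for every $u$.

For (vi), consider the constraints that have been added to $P_0$. They are equations in the forms $w^u$, equations in the variables of $H$, and upper bounds on forms $\bar c_{J'}x$. In the last case $J'\supseteq J$, and $c-\bar c$ is a combination of $a,w^1,\dots,w^t$. All these constraints, and those of $P_0$, are preserved when $x$ is replaced by $x'$ as in (vi).

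Let $D_t$ be the set moved in round $t$. By (ii), every $p\in P'$ satisfies

$$\sum_{j\in D_t}\langle p_j\rangle\le K^{i+1}\sum_{u\in I_t}\sum_{j\in D_t}|f^u_j|\langle p_j\rangle\le\ell^{21}K^{i+1}. \tag{14}$$

There are fewer than $\ell$ rounds, their levels are at most $\lfloor\log\ell\rfloor$, and $\ell^{22}\le K$. Summing (14) over the rounds gives (v).

Next we count slices. By (2), the form $(w^t+f^t)x$ is constant on $P'$. So by (1), (ii) and (v), the width of $w^tx$ is at most $2\ell^{20}+\kappa$. The vectors of Step 3 have entries of absolute value at most $\kappa^2$, and $\sum_{j\in H}|x_j-x'_j|\le2\kappa$ for $x,x'\in P'$. Their forms therefore have width at most $2\kappa^3$. This proves the bound on the number of slices.

It remains to prove (iv). Let $u\in I_t$. After Step 3, only the rounding error in $\kappa^2f^u_Hx$ can vary, and its width is at most $\kappa$. Since $f^ux$ is constant, we obtain

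$$f^u_Jx\text{ has width at most }1/\kappa\text{ at the end of round }t,\text{ for }u\in I_t. \tag{15}$$

Now let $u\le t$ be arbitrary. Let $t'\le t$ be the last round with $u\in I_{t'}$, let $i'$ be its level, and let $J'$ be the set $J$ at its end. Round $t'+2^{i'}$ has level greater than $i'$, and its set contains $I_{t'}$. Hence $t<t'+2^{i'}$, and every round after $t'$ has level less than $i'$. By (14), every point $p$ of the child satisfies

$$\sum_{j\in J'\setminus J}\langle p_j\rangle\le\ell^{22}K^{i'}.$$

Step 1 of round $t'$ gave $|f^u_j|\le K^{-(i'+1)}$ on $J'$. By (1), the width of $f^u_{J'\setminus J}x$ on the child is at most $2\ell^{22}/K=2\ell^{-11}$. Together with (15) for round $t'$, this bounds the width of $f^u_Jx$ by $1/\kappa+2\ell^{-11}\le\eta$. □

### 4.4 Proofs of the Main Theorems

*Proof of Theorem 5.* Let $L_t\ge1$ be the least common bound on the lengths of refutations for the states of order $t$ in the tree. At order $\ell-1$, the subset sums in (i) exhaust the multiples of $1/q$. There is then no new multiplier, so $L_{\ell-1}\le L^*$. Propositions 1(b), 5 and 6 give

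$$L_{t-1}\le m^2(L^*+1)+m+(9\kappa^3)^{1+|I_t|}L_t .$$

The sets $I_t$ of any one level are disjoint, so $\sum_{t<\ell}|I_t|\le\ell(1+\log\ell)$. Therefore

$$L_0\le\ell\big(m^2(L^*+1)+m\big)(9\kappa^3)^{\ell(2+\log\ell)}=2^{O(\ell\log^3\ell)}.\qquad\Box$$

In the remaining proofs, factors polynomial in $W$ are absorbed in the constant $C$.

*Proof of Theorem 1.* We may assume that $Q\neq\emptyset$ and that $A$ has no zero row. Let $U_i=1+\|a^i\|_1\ge2$. To prove (a), slice along $a^1,\dots,a^r$. This costs a factor of at most $\prod_i3U_i\le W^3$.

Let $\bar x$ be a point of a resulting slice, and define

$$a=\sum_{i=1}^rU_1\cdots U_{i-1}\,a^i .$$

Then $\|a\|_1<\prod_iU_i$. For a 0-1 vector $z$, each $a^i(z-\bar x)$ is an integer of absolute value less than $U_i$. Hence $az=a\bar x$ implies $Az=A\bar x$, and so $z\in Q$. The system $ax=a\bar x$, $cx\le\gamma$ therefore has no 0-1 solution. It holds on the slice, and Theorem 5 applies with $\ell=O(\log W)$.

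Part (b) follows from (a) and Proposition 2. □

*Proof of Theorem 2.* The form $\alpha x$ takes at most $1+\|\alpha\|_1$ integer values on the cube, and its maximum is one of them. Consider the values $k>\delta$ in decreasing order. For each of them, the system $\alpha x=k$, $cx\le\gamma$ has no 0-1 solution. Theorem 5 with $a=\alpha$ refutes it, and Proposition 1(a) derives $\alpha x\le k-1$. After the last value, $\alpha x\le\delta$ is valid. □

*Proof of Theorem 3.* Consider the branch $wx=k$, and let $Z$ be the set of 0-1 solutions of this equation. If $Z=\emptyset$, Theorem 5 refutes the branch. Otherwise, by Theorem 5 and Proposition 2, any inequality in $x$ that is valid for $Z$ has a derivation of the stated length.

If $w=\alpha$, choose $z\in Z$ that minimizes $az$, and derive $ax\ge az$. If $w=a$, choose $z\in Z$ that maximizes $\alpha z$, and derive $\alpha x\le\alpha z$. In both cases, every remaining point $(x,y)$ satisfies $az\le ax$ and $\alpha x\le\alpha z$. The first inequality shows that $(z,y)\in S$. The second then gives $\alpha x+\beta y\le\alpha z+\beta y\le\delta$. □

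## 5 Conclusions

When either a 0-1 knapsack row or a cut for it has polynomially bounded integer coefficients, the cut saves at most an almost polynomial factor over Gomory–Chvátal cuts. In particular, an exponential lower bound for Gomory–Chvátal proofs remains exponential when up-lifted covers of arbitrary aggregated rows are allowed.

Three limitations remain. Our bound is not polynomial, and we do not know whether the factor $(\log\log W)^3$ in the exponent can be removed. The results count the cuts in a proof, and the constants are large, so they do not show that an algorithm which separates the current optimal solution will find equally short derivations. Finally, our treatment of cuts with continuous variables uses one multiway branching and is not a pure cutting plane derivation.
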